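\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newenvironment{proof}{\noindent\textbf{Proof:} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\OO}{{\cal O}}
\newcommand{\x}{\mathbf x}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}

\begin{document}
\title{Deterministic sparse FFT algorithms for vectors with small support
using a nearly minimal number of samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a vector $\x\in\C^N$, supported on an unknown interval
of given length $m\le N/4$, from adaptively chosen Fourier values. For $N=2^J$,
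the algorithm of Plonka and Wannenwetsch reads between $2m$ and $4m$ exact
values. We prove that the minimal number is exactly $m+1$ if $N=2^J\ge 96m^3$.
For every $N=2^J\ge 4m$ we give a deterministic $\OO(m\log m)$ algorithm that
reads $m+\OO(\log^2 m)$ values. For arbitrary $N\ge4m$ and arbitrary noise of
modulus at most $\delta$, we deterministically achieve the error $C\delta$ from
$m+\OO(m^{2/3}+\log N)$ values, where $C$ is an absolute constant. With
$\OO(m+\log N)$ values, the same error is achieved in $\OO(m\log m+\log N)$
operations.
\end{abstract}

\noindent
\textbf{Key words.} discrete Fourier transform, sparse FFT, adaptive sampling,
roots of unity\\
\textbf{AMS Subject classifications.} 65T50, 42A15, 94A20

\section{Introduction}

A vector $\x\in\C^N$ that vanishes outside a known interval of length $m$ is
determined by $m$ of its Fourier values. If the position of the interval is
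unknown, every set of frequencies that is fixed in advance must have at least
$2m$ elements. In this paper we show that this factor two disappears, for every
$\x$ and without randomization, if the last few frequencies may depend on the
values already read.
\smallskip

{\bf Related work.}
Our starting point is the work of Plonka and Wannenwetsch \cite{PW16}. Let
$N=2^J$ and $2^{L-1}<m\le 2^L\le N/4$. Their Theorem 3.1 recovers $\x$ from
$2^{L+1}$ equispaced Fourier values and one further nonzero value. The resulting
algorithm takes $\OO(m\log m)$ operations. For noisy data they give an
$\OO(m\log N)$ algorithm, whose stability is supported by experiments but not by
an error bound. Related algorithms treat nonnegative vectors of unknown support
length \cite{PW17} and the cosine transform \cite{BP}. For functions that can be
sampled at arbitrary points, the deterministic methods in \cite{B17,BZI} recover
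one block of length $m$ from $m(\log N)^{\OO(1)}$ samples.

Cevher, Kapralov, Scarlett and Zandieh \cite{CKSZ} showed that adaptivity helps
for block sparse signals. For one block and a signal-to-noise ratio $\rho$, their
randomized algorithm uses $\OO((m+\log N)\log\rho)$ samples and
$\OO(m\log^3N\log\rho)$ operations, up to doubly logarithmic factors. Their noise
is measured in $\ell^2$, while we keep the componentwise model of \cite{PW16}.

Prony's method recovers any $m$-sparse vector from $2m$ exact values. The same
factor two occurs in blind multiband sampling \cite{ME}, where it can be avoided
if only almost all signals have to be recovered \cite{FB}. The preprint \cite{OA}
lowers the cost of an exact DFT of length $n$ to $\OO(n(\log n)^{1-10^{-13}})$.
This does not affect numbers of samples, and all our operation counts refer to
the classical FFT.
\medskip

{\bf Notations.}
Let $\omega_n:=\e^{-2\pi\ii/n}$, $\omega:=\omega_N$ and
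$G:=\{\omega^k:0\le k<N\}$. The Fourier values of $\x$ are
$\widehat x_k=\sum_{n=0}^{N-1} x_n\omega^{nk}$. We say that $\x$ has
{\it support length} at most $m$ if, for some $\mu\in\Z$, it vanishes outside the
indices $\mu,\dots,\mu+m-1$ taken modulo $N$. Then
\[
X(z):=\sum_{n=\mu}^{\mu+m-1}x_{n\bmod N}\,z^n
\qquad\mbox{satisfies}\qquad X(\omega^k)=\widehat x_k .
\]
We are free to change $\mu$ by multiples of $N$. The data form a function
$y:G\to\C$ with $|y-X|\le\delta$ on $G$, and they are {\it exact} if $\delta=0$.

A Laurent polynomial $f$ {\it lives on} an interval of integers if its other
coefficients vanish. It has {\it length} at most $n$ if it lives on an interval
of $n$ integers. By $\|f\|$ we denote the Euclidean norm of its coefficients, and
for a finite set $A$ we put $\|f\|_A^2:=|A|^{-1}\sum_{z\in A}|f(z)|^2$. Reducing
the exponents modulo $N$, we identify $f$ with a vector in $\C^N$, whose
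Euclidean norm is $\|f\|_G$.

Arithmetic is exact. Arithmetical operations, comparisons, rounding, and the
complex exponential and logarithm have unit cost. (A logarithm is also implicit
in step 4 of Algorithm 3.2 in \cite{PW16}.) An output vector is given by a first
index and $\OO(m)$ entries. All implied constants are absolute.
\medskip

{\bf Our contribution.}
Let $2\le m\le N/4$. The following statements hold for every $\x$ of support
length at most $m$.
\begin{enumerate}
\item If $N=2^J\ge96m^3$, then $m+1$ exact values suffice, and this number is
minimal (Theorems \ref{lower} and \ref{optimal}). The last frequency is found
deterministically in time polynomial in $m$. A random search, which never leads
to a wrong result, needs $\OO(m\log m)$ expected operations.
\item For every $N=2^J$, a deterministic algorithm recovers $\x$ from
$m+\OO(\log^2m)$ exact values in $\OO(m\log m)$ operations. Hypotheses and order
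of complexity are those of \cite{PW16}. For arbitrary $N$, it works with
$m+\OO(\log m)$ values and $\OO(m\log^2m)$ operations (Theorem \ref{fast}).
\item For arbitrary $N$ and $0<\eta\le1/3$, a deterministic algorithm achieves
the error $C\delta$ from $(1+\eta)m+\OO(\eta^{-2}+\log N)$ noisy values
(Theorem \ref{noisy}). The constant $C$ does not depend on $\eta$, so $\eta$ may
tend to zero with $m$. For fixed $\eta$, the cost $\OO(m\log N)$ in \cite{PW16}
drops to $\OO(m\log m+\log N)$.
\end{enumerate}

In each case we first read about $m$ values. For every position of the support
interval there is exactly one vector that fits them, and the vectors for
neighboring positions differ by a multiple of a fixed polynomial. We use this
structure to compute a few frequencies that tell the candidates apart.
\medskip

{\bf Organization of the paper.}
Section 2 collects facts on interpolation and locates the support up to an error
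$\OO(m)$. Exact data are treated in Section 3 and noisy data in Section 4.
Section 5 states what remains open.

\section{Preliminaries}

From now on let $2\le m\le N/4$. We use three known facts.
\begin{itemize}
\item[(F1)] A DFT of any length $n$, and the product and quotient of polynomials
of degree $\OO(n)$, can be computed in $\OO(n\log n)$ operations \cite{Bl,GG}.
\item[(F2)] If $\xi\ne0$ and $1,\xi,\dots,\xi^{n-1}$ are distinct, then
evaluation and interpolation of a polynomial of degree less than $n$ at these
points take $\OO(n\log n)$ operations \cite{Bl,BoS}.
\item[(F3)] A trigonometric polynomial $p$ of degree at most $m$ satisfies
Bernstein's inequality $\|p'\|_\infty\le m\|p\|_\infty$.
\end{itemize}

Let $\Lambda\subset G$ have $M\ge m$ elements, and let
$P(z):=\prod_{\lambda\in\Lambda}(z-\lambda)$. For a function $e$ on $\Lambda$ and
$\nu\in\Z$, let $T_\nu e$ be the unique Laurent polynomial that lives on
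$[\nu,\nu+M)$ and equals $e$ on $\Lambda$. We call $U_\nu:=T_\nu y$ a
{\it candidate}. For exact data we have $X=U_\mu$.

\begin{lemma}\label{slide}
There are numbers $a_l\in\C$, $l\in\Z$, such that
\begin{equation}\label{diff}
U_{\nu'}-U_\nu=P(z)\sum_{\nu\le l<\nu'}a_lz^l,\qquad \nu<\nu'.
\end{equation}
If $T_0$ can be applied in $\OO(M\log M)$ operations, then $P$, any one $U_\nu$,
and any $\OO(M)$ consecutive $a_l$ can be computed at this cost.
\end{lemma}

\begin{proof}
The difference $U_{l+1}-U_l$ lives on $[l,l+M]$ and vanishes on $\Lambda$, so it
equals $a_lz^lP$ for some $a_l$. Summation gives (\ref{diff}). Further,
$T_\nu e=z^\nu T_0(z^{-\nu}e)$ and $P=z^M-T_0(z^M)$. The $a_l$ are obtained from
(\ref{diff}) by one division.
\end{proof}

Since $M$ need not divide $N$, we mostly work with the rounded grids
\[
\Lambda_M:=\{\omega^{k_j}:0\le j<M\},\qquad k_j:=\lceil jN/M\rceil,\qquad M\le N.
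\]
The next proof combines the perturbation argument of Duffin and Eachus \cite{DE}
with the arithmetic structure of these grids, which is known from the theory of
maximally even sets \cite{CD}.

\begin{lemma}\label{grid}
Let $2\le M\le N/3$. Every $f$ of length at most $M$ satisfies
\begin{equation}\label{frame}
\tfrac14\|f\|\le\|f\|_{\Lambda_M}\le2\|f\|,
\end{equation}
and evaluation and interpolation of such $f$ on $\Lambda_M$ take $\OO(M\log M)$
operations. If $r$ divides $M$ and $N$, then $\omega_r\Lambda_M=\Lambda_M$.
\end{lemma}

\begin{proof}
We may assume $f=\sum_{n=0}^{M-1}f_nz^n$. Write
$k_j/N=j/M+1/(2N)+\tau_j$ with $|\tau_j|\le1/(2N)$. Up to a factor of modulus
one, $f(\omega^{k_j})$ equals
\[
\sum_{l=0}^\infty\frac{(-2\pi\ii\tau_j)^l}{l!}
\sum_{n=0}^{M-1}\Big(n-\frac{M-1}2\Big)^l f_n\,\e^{-\pi\ii n/N}\omega_M^{jn}.
\]
By Parseval's identity, the root mean square over $j$ of the $l$-th term is
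$\|f\|$ for $l=0$, and at most $(\pi/6)^l\|f\|/l!$ for $l\ge1$. Since
$\e^{\pi/6}-1<3/4$, we obtain (\ref{frame}).

Let $g:=\gcd(M,N)$, $M':=M/g$, $N':=N/g$, and find $q$ with
$qM'\equiv1\pmod{N'}$ in $\OO(\log M)$ steps of Euclid's algorithm. An index
$0\le k<N$ is one of the $k_j$ if and only if $(kM\bmod N)<M$, that is, if and
only if $k\equiv qt\pmod{N'}$ for some $0\le t<M'$. Hence
\[
\Lambda_M=\{\omega^{qt}\omega_g^l:\ 0\le t<M',\ 0\le l<g\},
\]
which proves the last assertion. Writing $f(z)=\sum_{p=0}^{g-1}z^pf^{(p)}(z^g)$
with $\deg f^{(p)}<M'$, we find
\[
f(\omega^{qt}\omega_g^l)=\sum_{p=0}^{g-1}\omega_g^{lp}\,\omega^{qtp}f^{(p)}(\xi^t),
\qquad \xi:=\omega_{N'}^q,
\]
where $\xi$ has order $N'>M'$. Thus evaluation and interpolation reduce to $M'$
DFTs of length $g$ and $g$ problems of type (F2) of size $M'$.
\end{proof}

We now locate the support roughly. As in \cite{PW16,CKSZ}, we sample where the
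data are large. Powers of the Dirichlet kernel as windows and the dyadic
refinement of a phase are standard tools for sparse FFTs, see e.g.\
\cite{CKSZ,CLW}.

\begin{lemma}\label{locate}
Let $m\le M\le N/3$, and let $y$ be known on $\Lambda_M$. With $\OO(\log N)$
further values and $\OO(M+\log N)$ operations, and without knowing $\delta$, one
can compute $c\in\Z$ with the following property. If $\|\x\|_2>128\delta$, then
$\mu$ can be chosen such that $|\mu-c|\le100m$. If the data are known to be
exact, $\OO(\log m)$ further values and $\OO(M)$ operations suffice.
\end{lemma}

\begin{proof}
For $N<200m$ take $c=0$. Let now $N\ge200m$ and $\|X\|>128\delta$. (If the latter
fails, we run the same procedure and return $c=0$ whenever a step is undefined.)
Let $z_*$ maximize $|y|$ on $\Lambda_M$. By (\ref{frame}),
\[
|X(z_*)|\ge\tfrac14\|X\|-2\delta\ge\max\{\tfrac18\|X\|,\,30\delta\}.
\]
Put $q:=\lceil\log_2(8\sqrt m)\rceil$, $h:=\lceil m/q\rceil$, and
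\[
D(z):=\Big(\frac1h\sum_{n=0}^{h-1}(z/z_*)^n\Big)^q,\qquad F:=XD,\qquad
H:=\max_{|z|=1}|F(z)|.
\]
On the unit circle we have $|D|\le1=D(z_*)$, and so $\delta\le H/30$. For real
$k$ write $\omega^k:=\e^{-2\pi\ii k/N}$. If $N/h<|k|\le N/2$, then
$|D(z_*\omega^k)|\le(N/(2h|k|))^q\le2^{-q}$, hence
$|F(z_*\omega^k)|\le2^{-q}\sqrt m\,\|X\|\le|F(z_*)|$. Thus $H$ is attained at a
point $z_*\omega^k$ with $|k|\le N/h$.

Since $q(h-1)<m$, the product $F$ lives on $[\mu,\mu+2m]$. By (F3), for real $k$
and $t$,
\begin{equation}\label{bern}
|F(z_*\omega^{k+t})-\e^{-2\pi\ii t\alpha}F(z_*\omega^k)|\le 2\pi mH|t|/N,
\qquad\alpha:=(\mu+m)/N.
\end{equation}
Let $d$ be the power of two with $N/(400m)<d\le N/(200m)$. For $|t|\le d$ the
right-hand side is at most $H/30$. For integers $k$, the number
$v(k):=(yD)(z_*\omega^k)$ differs from $F(z_*\omega^k)$ by at most $\delta$. We
read $v(k)$ for the at most $800q+1$ multiples $k$ of $d$ with $|k|\le N/h$, and
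let $k_0$ maximize $|v(k)|$ among them. Then $|v(k_0)|\ge28H/30$. For
$t=1,2,4,\dots,d$ we read $v(k_0+t)$ and obtain
\begin{equation}\label{ratio}
\Big|\frac{v(k_0+t)}{v(k_0)}-\e^{-2\pi\ii t\alpha}\Big|\le\frac3{28}.
\end{equation}
Let $-2\pi\beta_t$ be the argument of this quotient. As $\arcsin u\le\pi u/2$ on
$[0,1]$, the number $\beta_t$ is within $1/30$ of $t\alpha$ modulo $1$.

Put $\alpha_1:=\beta_1$, and choose $\mu$ modulo $N$ such that
$|\alpha_1-\alpha|\le1/30$. Given $\alpha_t$ with $|\alpha_t-\alpha|\le1/(30t)$,
let $\alpha_{2t}$ be the point of $(\beta_{2t}+\Z)/(2t)$ nearest to $\alpha_t$.
This set contains a point within $1/(60t)$ of $\alpha$. That point is at distance
less than $1/(4t)$ from $\alpha_t$, so it is $\alpha_{2t}$. By induction,
$|N\alpha_d-\mu-m|\le N/(30d)<14m$, and we take $c:=\lfloor N\alpha_d\rfloor-m$.

For exact data we use $t=1$ only. By (\ref{bern}), the bound in (\ref{ratio})
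then improves to $7m/N$. Hence $|N\alpha_1-\mu-m|\le2m$, and we take
$c:=\lfloor N\alpha_1\rfloor-m$. In both cases, each value of $D$ costs $\OO(1)$
operations by the geometric sum formula.
\end{proof}

\section{Recovery of $\x$ from exact Fourier values}

In this section let $\delta=0$. We begin with the bounds against which the
algorithms are to be measured.

\begin{theorem}\label{lower}
A deterministic algorithm that recovers all $\x$ of support length at most $m$
reads at least $m+1$ values for some $\x$. If its frequencies are fixed in
advance, it reads at least $2m$ values.
\end{theorem}

\begin{proof}
Suppose that $m$ values always suffice. We may assume that exactly $m$ distinct
points $z_1,\dots,z_m$ are read. Answer $0$ at the first $m-1$ points and $1$ at
the last. Both $f:=\prod_{j<m}(z-z_j)/(z_m-z_j)$ and $(z/z_m)^mf$ fit these
answers, and they represent different vectors. This is a contradiction.

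On fewer than $2m$ fixed points, some nonzero polynomial of degree less than $2m$
vanishes. It is the difference of two polynomials living on $[0,m)$ and $[m,2m)$,
which therefore cannot be distinguished.
\end{proof}

To attain the bound $m+1$, we need to know that a rational function rarely maps
roots of unity to roots of unity. The following proof adapts the conjugation
argument of Beukers and Smyth \cite{BeS} to powers of two.

\begin{lemma}\label{torsion}
Let $N=2^J$, and let $R=A/B$ be nonconstant, where $A,B\in\C[z]$ are coprime and
of degree at most $d$, with $A(0)B(0)\ne0$. Then $E:=\{z\in G:R(z)\in G\}$ has at
most $12d$ elements.
\end{lemma}

\begin{proof}
If $R$ is even, then $R(z)=R_1(z^2)$, where $R_1$ satisfies the hypotheses with
$\lfloor d/2\rfloor$, and the claim follows by induction on $d$. So let $R$ not
be even. It is not odd either, because $R(0)$ is finite and nonzero. Suppose that
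$|E|>12d$.

Consider the linear equations $\widetilde A(z)=R(z)\widetilde B(z)$, $z\in E$,
for polynomials $\widetilde A,\widetilde B$ of degree at most $d$. They have
coefficients in $\Q(\omega)$ and a nonzero complex solution, hence a nonzero
solution over $\Q(\omega)$. For this solution, $\widetilde AB-A\widetilde B$
vanishes on $E$ and is therefore zero. Thus $R$ has coefficients in $\Q(\omega)$.

Replacing $R(z)$ by $\beta R(\alpha z)$ with $\alpha,\beta\in G$ preserves $|E|$
and all the above properties. We choose $\alpha,\beta$ such that $R$ has
coefficients in $\Q(\omega_n)$ with the smallest possible power of two $n\ge2$.
For a power of two $l\ge4$, let $\sigma_l$ be the automorphism of $\Q(\omega_l)$
with $\omega_l\mapsto-\omega_l$. Its fixed field is $\Q(\omega_{l/2})$. It
negates the primitive $l$-th roots of unity and fixes the other $l$-th roots. For
$z\in E$, let $l$ be the larger of the orders of $z$ and $R(z)$.

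If $l>n$, then $\sigma_l(R(z))=R(\sigma_lz)$. As $\sigma_l$ does not fix both $z$
and $R(z)$, we get $\sigma_lz=-z$ and $R(-z)=\pm R(z)$. Neither equation is an
identity, so there are at most $4d$ such points.

If $l\le n=2$, then $z=\pm1$. If $l\le n$ and $n\ge4$, let $R^\sigma$ arise by
applying $\sigma:=\sigma_n$ to the coefficients of $R$. Then
$R^\sigma(\epsilon z)=\epsilon'R(z)$ for some signs $\epsilon,\epsilon'$. Suppose
one of these four equations were an identity. Choose
$\alpha,\beta\in\{1,\omega_n\}$ with $\sigma\alpha=\epsilon\alpha$ and
$\sigma\beta=\epsilon'\beta$. Then $\beta R(\alpha z)$ is fixed by $\sigma$,
which contradicts the minimality of $n$. Hence each equation has at most $2d$
solutions, and there are at most $8d$ points with $l\le n$. Altogether
$|E|\le12d$, a contradiction.
\end{proof}

\begin{theorem}\label{optimal}
Let $N=2^J\ge96m^3$. Then every $\x\in\C^N$ of support length at most $m$ can be
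recovered from $m$ fixed Fourier values and one further value, whose index is
computed from them. This takes $\OO(m^4\log m)$ operations deterministically. If
the index is searched at random, the result is still always correct, and the
expected number of operations is $\OO(m\log m)$.
\end{theorem}

\begin{proof}
Let $g$ be the power of two with $m\le g<2m$. We read $y$ on
$\Lambda:=\{\omega_g^j:0\le j<m\}$. If all values vanish, then $\x=\mathbf 0$.
Otherwise fix $\lambda\in\Lambda$ with $y(\lambda)\ne0$.

Since $z^g=1$ on $\Lambda$, we have $U_{\nu+g}=z^gU_\nu\ne U_\nu$. So the
sequence $(a_l)$ in (\ref{diff}) is $g$-periodic and not zero. By (\ref{diff}),
the $U_\nu$ with $a_\nu\ne0$ are pairwise different Laurent polynomials, and
every candidate equals one of them. With ${\cal C}:=\{0\le\nu<g:a_\nu\ne0\}$ we
therefore have
\begin{equation}\label{form}
X=z^{gt}U_\nu\qquad\mbox{for some }\nu\in{\cal C},\ t\in\Z.
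\end{equation}
Call an odd index $k$ {\it separating} if the numbers $U_\nu(\omega^k)^{N/g}$,
$\nu\in{\cal C}$, are nonzero and pairwise different. For such $k$, the single
value $\widehat x_k$ determines $\x$. Indeed, $\nu$ in (\ref{form}) is identified
by $\widehat x_k^{N/g}=U_\nu(\omega^k)^{N/g}$. Then
$\widehat x_k/U_\nu(\omega^k)=\omega_{N/g}^{kt}$ gives $t$ modulo $N/g$, as in
\cite{PW16}.

We count the odd $0<k<N$ that are not separating. At most $g(m-1)$ of them give a
zero of some $U_\nu$, $\nu\in{\cal C}$. For each of the others there are
$\nu\ne\nu'$ in ${\cal C}$ such that $R:=U_\nu/U_{\nu'}$ satisfies
$R(\omega^k)^{N/g}=1$.

Suppose that $R$ is a constant multiple of a power $z^b$. From $R(\lambda)=1$ we
get $R(z)=(z/\lambda)^b$. Since $k$ is odd and $N/g$ is even, $\omega^k/\lambda$
is a primitive $N$-th root of unity. Hence $g$ divides $b$, and
$U_\nu=z^bU_{\nu'}=U_{\nu'+b}$. This is impossible, because $\nu\ne\nu'+b$ and
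$a_\nu a_{\nu'+b}\ne0$.

So $R$ is a power of $z$ times a function as in Lemma \ref{torsion} with $d=m-1$.
Each pair $\{\nu,\nu'\}$ thus excludes at most $12(m-1)$ indices. The total
number excluded is at most
\[
g(m-1)+6g(g-1)(m-1)<24m^3 .
\]
Consequently, more than half of the $48m^3$ odd indices $0<k<96m^3$ are
separating.

By (F2) and Lemma \ref{slide}, we obtain $U_0$, $P$ and $a_0,\dots,a_{g-1}$ in
$\OO(m\log m)$ operations. For a given $k$, formula (\ref{diff}) yields all
$U_\nu(\omega^k)$, $\nu\in{\cal C}$, in $\OO(m)$ operations. Sorting their powers
decides in $\OO(m\log m)$ operations whether $k$ is separating, and this test
reads no data. We need at most $24m^3$ tests in a fixed order, or on average at
most two tests of random indices. The final recovery costs $\OO(m\log m)$
operations, including the inversion of $k$ modulo $N/g$.
\end{proof}

With a few more values, we can drop the lower bound on $N/m^3$ and reach the
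complexity $\OO(m\log m)$ deterministically.

\begin{theorem}\label{fast}
Let $N\ge4m$, and let $r\le\log_2m$ be a divisor of $N$. Algorithm
{\rm\ref{alg1}} below is deterministic and recovers every $\x\in\C^N$ of support
length at most $m$ from
\[
m+\OO(r\log m)\ \mbox{ values}\qquad\mbox{in}\qquad
\OO\Big(m\log m+\frac mr\log^2m\Big)\ \mbox{ operations.}
\]
In particular, for $N=2^J$ and the largest admissible $r$, it uses
$m+\OO(\log^2m)$ values and $\OO(m\log m)$ operations.
\end{theorem}

\begin{proof}
Let $M:=r\lceil m/r\rceil$. Since $r-1\le\log_2m-1\le m/3$, we have
$M\le4m/3\le N/3$. We read $y$ on $\Lambda:=\Lambda_M$ and may assume that it
does not vanish identically there. Lemma \ref{locate} gives an interval
$I=[c-100m,c+100m]$ containing $\mu$.

We keep a list $\nu_0<\dots<\nu_n$ of indices in $I$ such that the $U_{\nu_i}$
are pairwise different Laurent polynomials, one of which is $X$. Initially we
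take one index from each maximal subinterval of $I$ on which $U_\nu$ is constant.
By (\ref{diff}), this list has the required properties. We claim that, as long as
$n\ge400$, reading $r$ values removes at least $n/8$ entries.

The Laurent polynomials
\[
Q_i:=(U_{\nu_i}-U_{\nu_{i-1}})/P=\sum_{\nu_{i-1}\le l<\nu_i}a_lz^l,
\qquad i=1,\dots,n,
\]
are nonzero. Call $i$ {\it short} if $\nu_i-\nu_{i-1}\le400m/n$. At least $n/2$
indices are short. For each short $i$, write
$Q_i(z)=\sum_{p=0}^{r-1}z^pQ_{i,p}(z^r)$ and choose one nonzero component
$q_i:=Q_{i,p}$. Its length is at most
\[
d:=\lceil400m/(nr)\rceil\le M/r,
\]
so it has fewer than $d$ zeros on the unit circle.

Since $3d\le N/r$, the points $\omega^{rk}$, $0\le k<3d$, are distinct.
Consecutive indices $k_j$ of $\Lambda$ differ by at least $3$, so at least $2d$
of these $k$ satisfy $\omega^k\notin\Lambda$. By averaging, one of these has
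$q_i(\omega^{rk})\ne0$ for at least half of the short $i$. We read $y$ on the
coset
\[
W:=\{\omega^k\omega_r^l:0\le l<r\}.
\]
By Lemma \ref{grid}, $W$ is disjoint from $\Lambda$, so $P$ has no zero on $W$.
The values of $Q_i$ on $W$ form the DFT of the vector
$(\omega^{kp}Q_{i,p}(\omega^{rk}))_{p=0}^{r-1}$. Hence $U_{\nu_{i-1}}$ and
$U_{\nu_i}$ differ on $W$ for at least $n/4$ indices $i$. In each such pair, at
least one member disagrees with $y$ on $W$, and each entry belongs to at most two
pairs. Removing all entries that disagree with $y$ proves the claim.

After $\OO(\log m)$ rounds, at most $400$ entries remain. The difference of two
remaining candidates has length at most $202m$. If it vanishes at $\omega^k$ for
all $0\le k<\min\{N,202m\}$, then both represent the same vector, and we drop
one. Otherwise we read $y$ at a point where they differ and drop one that
disagrees with it. The last remaining candidate represents $\x$. In total we have
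read $M+\OO(r\log m)$ values. The operations are counted after the algorithm.
\end{proof}

The procedure of this proof reads as follows.

\begin{algorithm}\label{alg1} (Sparse FFT with few exact Fourier values)\\
\textbf{Input:} access to $\widehat{\x}\in\C^N$, a bound $m\le N/4$ for the
support length, a divisor $r\le\log_2m$ of $N$.
\begin{enumerate}
\item Put $M:=r\lceil m/r\rceil$ and read the data on $\Lambda_M$. If they
vanish, return $\mathbf 0$.
\item Compute $I$ by Lemma {\rm\ref{locate}}. With $b:=\min I$, compute $U_b$,
$P$, the $a_l$ for $l\in I$, and the initial list.
\item While the list has more than $400$ entries, evaluate the $q_i$ at
$\omega^{rk}$, $0\le k<3d$, choose $W$, read the data on $W$, and remove all
entries that disagree with them.
\item Compare the remaining candidates two at a time until one is left.
\end{enumerate}
\textbf{Output:} $\x$.
\end{algorithm}

We now verify the operation count in Theorem \ref{fast}. Steps 1, 2 and 4 cost
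$\OO(m\log m)$ by Section 2. In one round of step 3, the $q_i$ are chosen in
$\OO(m)$ operations. By (F2), evaluating them and choosing $k$ costs
$\OO(nd\log(2d))$. Either $d=1$ or $nd\le800m/r$, so this is
$\OO(m+(m/r)\log m)$.

To compare the candidates with the data, put $S_\nu:=\sum_{b\le l<\nu}a_lz^l$.
Let $Y$ be the polynomial of degree less than $r$ that equals $(y-U_b)/P$ on $W$.
Reducing $U_b$ and $P$ modulo $z^r-\omega^{rk}$, we find $Y$ in
$\OO(m+r^2)=\OO(m)$ operations. Now $U_\nu=y$ on $W$ if and only if the remainder
of $S_\nu$ modulo $z^r-\omega^{rk}$ is $Y$. Passing from $\nu$ to $\nu+1$ changes
at most one coefficient of this remainder. Thus the number of coefficients that
differ from those of $Y$ can be updated in $\OO(1)$ operations, and all entries
are tested in $\OO(m)$. Summing over $\OO(\log m)$ rounds gives the stated bound.

\section{Recovery of $\x$ from noisy Fourier values}

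We now allow data $y=X+\varepsilon$ with an arbitrary perturbation satisfying
$|\varepsilon|\le\delta$ on $G$. The number $\delta$ need not be known. Fix
$0<\eta\le1/3$ and put
\[
s:=\lceil\eta m/2\rceil,\qquad M:=m+2s-2\le(1+\eta)m\le N/3,\qquad
\Lambda:=\Lambda_M .
\]
An interpolant of the noise may be much larger than $\delta$ at single points. We
therefore (1) average $s$ neighboring candidates, in the manner of de la Vall\'ee
Poussin means, and (2) compare these averages with the data on short arcs.
\medskip

\noindent
{\bf (1) Averaged candidates.}

Let $\overline T_\nu:=\frac1s\sum_{l=0}^{s-1}T_{\nu+l}$. By (\ref{diff}),
\begin{equation}\label{mean}
V_\nu:=\overline T_\nu y
=U_\nu+P\sum_{l=0}^{s-1}\frac{s-1-l}{s}\,a_{\nu+l}z^{\nu+l}.
\end{equation}
Put $M_1:=205m$ if $615m\le N$, and $M_1:=N$ otherwise. Let
$\Gamma:=\Lambda_{M_1}$, so that $\Gamma=G$ in the second case. In both cases
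(\ref{frame}) gives
\begin{equation}\label{gamma}
\|T_\nu e\|_\Gamma\le8\|e\|_\Lambda,\qquad
\|f\|_G\le4\|f\|_\Gamma\quad\mbox{for $f$ of length at most }205m.
\end{equation}
We split $\Gamma$ into $s$ {\it arcs}. For $0\le l<s$, the $l$-th arc consists of
the nodes whose number $j$ satisfies $lM_1/s\le j<(l+1)M_1/s$. Each arc has
between $M_1/(2s)$ and $2M_1/s$ points.

\begin{lemma}\label{local}
For every arc $A$ and every $\nu\in\Z$ we have
$\|\overline T_\nu\varepsilon\|_A\le815\,\delta$.
\end{lemma}

\begin{proof}
Let $A$ be the $l$-th arc. Its points $\omega^k$ satisfy
$l/s\le k/N\le(l+2)/s$. Put
\[
\zeta:=\Big(1+\frac1s\Big)\e^{-2\pi\ii(l+1)/s},\qquad
w(z):=\frac1{s(z-\zeta)}=-\frac1s\sum_{n=0}^\infty\zeta^{-n-1}z^n .
\]
Then $|w|\le1$ on the unit circle, and $|w|\ge1/(1+2\pi)\ge1/8$ on $A$. The
coefficients of $w$ have norm $(2s+1)^{-1/2}$. Cut the series into pieces of
length $M$. Their norms decrease by the factor $|\zeta|^{-M}\le1/2$, since
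$M\ge s$. Applying (\ref{frame}) to each piece gives
$\|w\|_\Lambda\le4(2s+1)^{-1/2}\le3/\sqrt s$. So $u:=w\varepsilon$ satisfies
$\|u\|_\Lambda\le3\delta/\sqrt s$.

By uniqueness of interpolation, $z\,T_\nu u=T_{\nu+1}(zu)$. Summing over $s$
consecutive indices, we get
\[
s\big(z\,\overline T_\nu u-\overline T_\nu(zu)\big)=(T_{\nu+s}-T_\nu)(zu).
\]
Since $\varepsilon=s(z-\zeta)u$, it follows that
\[
w\,\overline T_\nu\varepsilon=\overline T_\nu u-w\,(T_{\nu+s}-T_\nu)(zu).
\]
By (\ref{gamma}),
$\|w\overline T_\nu\varepsilon\|_\Gamma\le24\|u\|_\Lambda\le72\delta/\sqrt s$.
Finally,
$\|\overline T_\nu\varepsilon\|_A\le8\sqrt{2s}\,\|w\overline T_\nu\varepsilon\|_\Gamma
\le815\,\delta$.
\end{proof}

\noindent
{\bf (2) Selection of one candidate.}

We use the distance $\Delta(V,V'):=\max_A\|V-V'\|_A$, where $A$ runs through the
arcs. Note that $\|V-V'\|_\Gamma\le\Delta(V,V')$. We always compare the two most
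distant remaining candidates, which keeps errors from accumulating. This rule is
due to Mahalanabis and \v Stefankovi\v c \cite{MS}, who used it for density
estimation.

\begin{algorithm}\label{alg2} (Sparse FFT with few noisy Fourier values)\\
\textbf{Input:} access to $y$, a bound $m\le N/4$ for the support length,
$0<\eta\le1/3$.
\begin{enumerate}
\item Read $y$ on $\Lambda$ and compute $c$ by Lemma {\rm\ref{locate}}.
\item For all multiples $\nu$ of $s$ in $[c-100m-2s,\,c+100m]$, compute $V_\nu$
by {\rm(\ref{mean})} and evaluate it on $\Gamma$. For each pair, compute $\Delta$
and an arc attaining it.
\item While two or more $V_\nu$ remain, take a remaining pair with maximal
$\Delta$ and read $y$ on its arc $A$. Remove the member with the larger value of
$\|y-V_\nu\|_A$, breaking ties arbitrarily.
\item Let $V$ be the survivor. Let $\x'$ be its restriction to $m$ consecutive
coefficients with the largest sum of squared moduli.
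\end{enumerate}
\textbf{Output:} $\x'$.
\end{algorithm}

\begin{theorem}\label{noisy}
Let $N\ge4m$, and let $\x\in\C^N$ have support length at most $m$. The output of
Algorithm {\rm\ref{alg2}} has support length at most $m$ and satisfies
\[
\|\x-\x'\|_2\le C\delta
\]
with an absolute constant $C\le14000$. The algorithm uses
\[
(1+\eta)m+\OO(\eta^{-2}+\log N)\ \mbox{ values},\qquad
\OO(\eta^{-1}m\log m+\eta^{-2}m+\log N)\ \mbox{ operations}.
\]
In particular, $\eta=m^{-1/3}/3$ gives $m+\OO(m^{2/3}+\log N)$ values and
$\OO(m^{5/3}+\log N)$ operations.
\end{theorem}

\begin{proof}
By (\ref{frame}), $\|\overline T_\nu e\|_G\le4\|e\|_\Lambda$ for all $e$. If
$\|\x\|_2\le128\delta$, then, whatever $c$ is,
\[
\|V-X\|_G\le4(2\|X\|+\delta)+\|X\|\le1156\,\delta .
\]
Let now $\|\x\|_2>128\delta$, so that $|\mu-c|\le100m$. We have $T_\nu X=X$ for
the $2s-1$ indices $\mu-2s+2\le\nu\le\mu$. These include $s$ consecutive indices
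that start at a multiple $\nu_*$ of $s$. Hence $V_*:=V_{\nu_*}$ occurs in step 2,
and $V_*=X+\overline T_{\nu_*}\varepsilon$. With Lemma \ref{local} we obtain
\[
\|V_*-X\|_G\le4\delta,\qquad \|y-V_*\|_A\le816\,\delta\quad\mbox{for all arcs }A.
\]
Suppose that $V_*$ is removed in a comparison with $V'$ on the arc $A$. Then
$\|y-V'\|_A\le816\,\delta$ as well. The survivor $V$ was still present at that
time, so
\[
\|V-V_*\|_\Gamma\le\Delta(V,V_*)\le\Delta(V',V_*)=\|V'-V_*\|_A\le1632\,\delta .
\]
If $V_*$ is never removed, then $V=V_*$. All $V_\nu$ in step 2 live on a common
interval of length at most $200m+3s+M\le205m$. So in every case (\ref{gamma})
yields $\|V-X\|_G\le6532\,\delta$.

The length of $V$ is at most $M+s-1\le3m/2$, and $N\ge4m$. Hence $\x'$ is a best
approximation of the vector $V$ among all vectors of support length at most $m$.
Since $\x$ is such a vector, $\|\x-\x'\|_2\le2\|V-X\|_G\le14000\,\delta$.

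There are $n=\OO(m/s)$ averaged candidates, and $m/s\le2/\eta$. Step 3 reads
$n-1$ arcs of $\OO(m/s)$ points each, which gives the number of values. Each
$V_\nu$ is computed and evaluated in $\OO(m\log m)$ operations, and all distances
cost $\OO(n^2m)$. Step 3 costs $\OO(n^3+nm)=\OO(n^2m)$, and step 4 costs $\OO(m)$
with a sliding sum.
\end{proof}

\begin{remark}
The term $\log N$ is necessary. Suppose that a deterministic algorithm guarantees
the error $K\delta$, where $K\ge1$. Take $\delta=1$ and the $N$ vectors with a
single nonzero entry equal to $2K$. Their mutual distances exceed $2K$, so they
require $N$ different outputs. Round each Fourier value to the nearest of
$b:=\lceil2\pi K\rceil$ equispaced points on the circle of radius $2K$. This is
admissible noise. Reading at most $p$ values then allows at most $b^p$ outputs,
so $p\ge\log N/\log b$. Together with Theorem {\rm\ref{lower}}, this shows that
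$m+\OO(m^{2/3}+\log N)$ has the optimal order for all $N$. It is optimal up to a
factor $1+o(1)$ whenever $\log N=o(m)$.
\end{remark}

\begin{remark}
Theorem {\rm\ref{noisy}} also covers vectors $\x=\x_0+\x_1$, where $\x_0$ has
support length at most $m$ and $\x_1$ is arbitrary. The Fourier values of $\x_1$
are bounded by $\|\x_1\|_1$ and can be counted as noise. Therefore
$\|\x_0-\x'\|_2\le C(\delta+\|\x_1\|_1)$.
\end{remark}

\section{Concluding remarks}

Our results concern exact arithmetic, and we report no numerical experiments. The
methods of Section 3 use equality tests and are not meant for noisy data. The
constants in Theorems \ref{fast} and \ref{noisy} are large and have not been
optimized. We do not know whether $m+1$ exact values suffice for all $N\ge4m$, or
whether the last index in Theorem \ref{optimal} can be found deterministically in
$\OO(m\log m)$ operations. We also do not know whether the term $m^{2/3}$ for
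noisy data can be reduced while $C$ stays bounded.

\end{document}
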